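\documentclass[11pt, conference]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb, amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{A Counting Proof of the Nash Equilibria for Two-File Exchanges in Wireless Broadcast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the backoff protocol of Hou, Liu, and Sprintson, by which selfish wireless nodes trade packets without payments. Their main theorem gives a one-parameter family of Nash equilibria with exponential timers for systems with two files. We give a short proof of this theorem for all parameters at which its strategies are defined, namely, when each file is needed by at least two nodes and the stated rates are nonnegative. The proof divides the idle time of a round between the two groups of nodes, and then uses the fact that each group sends exactly one data packet per round. It needs no backward induction, and it never computes a cost as a function of a timer.

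The same count gives the prices of anarchy of these equilibria. When a stated rate is negative, it also supplies an equilibrium in which two nodes of each group transmit and the others stay silent.
\end{abstract}

\section{Introduction}
\label{section:introduction}

Nearby wireless devices can save power by obtaining content from one another. A packet sent to one device, however, is overheard by all the others. Every device would therefore like somebody else to pay for the exchange, and a protocol for selfish devices has to give them a reason to transmit.

Hou, Liu, and Sprintson \cite{HLS} proposed a protocol in which that reason is the cost of waiting. Nodes use one random backoff to decide who offers an exchange, and a second to decide who accepts it. The main result \cite[Theorem~2]{HLS} is a closed-form family of Nash equilibria for systems with two files. Later incentive schemes for wireless sharing, such as \cite{HD,LBPSS}, use different models. A single backoff contest is a war of attrition \cite{MS}, which has long served as a model of waiting for a volunteer \cite{BN,BS}. For one contest among unequal players, exponential equilibria are studied in \cite{Wang}, and equilibria in which only some players are active at a given time are studied in \cite{Kambe,Li}. The protocol of \cite{HLS} has two linked contests, since the outcome of the first decides who takes part in the second.

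The only proof of the theorem that we know of is the original one, which handles this link by backward induction. It integrates the cost of a node in the second contest and chooses the rates that make this cost constant. It then separates three cases for the outcome of the first contest, integrates again, and solves the resulting indifference equations, one for each node.

In this paper, we treat the whole round at once. We split the expected idle time into two parts, one for each group of nodes, so that every node that keeps to its exponential timers transmits with probability equal to its rate times the part of its group. These probabilities determine both parts, because each group transmits exactly once per round. The cost of an arbitrary deviation can then be read off. The argument covers every case in which the strategies of \cite[Theorem~2]{HLS} are defined: each group has at least two nodes, and no rate is negative.

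The model, the equilibrium rates, and the performance formulas are due to \cite{HLS}. Our one tool, that the probability of an event equals its hazard rate times the expected time at risk, is standard in survival analysis \cite{ABGK}, and we include its proof. Giving each group its own measure of time is an elementary form of a random time change \cite{EK}. What we add is the observation that one such split removes the link between the two contests.

Section \ref{section:protocol} recalls the model. Section \ref{section:bilateral} proves the theorem. The next two sections are by-products of the proof: Section \ref{section:anarchy} recovers the prices of anarchy, and Section \ref{section:general} treats costs for which the rate formula gives a negative number. Section \ref{section:conclusion} contains closing remarks.

\section{System Model and Protocol Overview}
\label{section:protocol}

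We use the two-file model of \cite{HLS}. Files $A$ and $B$ each have infinitely many packets. The nodes in group $\cA=\{a_1,\dots,a_I\}$ hold $B$ and need $A$, and those in group $\cB=\{b_1,\dots,b_J\}$ hold $A$ and need $B$. Every transmission reaches every node. A data packet occupies the channel for one unit of time, while control packets are instantaneous and free. Node $n$ pays $g_n>0$ for each data packet that it sends, and $w_n>0$ per unit of elapsed time. We call $r_n:=w_n/g_n$ its \emph{cost ratio}.

The protocol runs in \emph{rounds}. In the \emph{initiation phase}, every node $n$ draws a timer $t_n$, and the node whose timer expires first offers an exchange by sending a control packet. In the \emph{response phase}, every node $m$ of the opposite group draws a timer $\hat t_m$, and the node whose timer expires first sends a data packet. The initiator then sends a data packet in return, which completes the round.

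Thus, whichever group initiates, \emph{exactly one node of each group sends a data packet in each round}, and every node downloads exactly one packet that it needs. We say that a node \emph{transmits} if it sends a data packet. We write $D$ and $\hat D$ for the durations of the two backoffs, so that a round lasts $D+\hat D+2$.

\subsection{Performance Evaluation}

A \emph{strategy} of node $n$ is a pair of distributions on $[0,\infty]$, one for $t_n$ and one for $\hat t_n$. All timers are drawn independently, and afresh in each round. We write $EXP(\rho)$ for the exponential distribution with rate $\rho$, where $EXP(0)$ is a timer that never expires.

If node $n$ sends $u_n(t)$ data packets and downloads $d_n(t)$ needed packets by time $t$, its \emph{average total cost} is
\[
c_n:=\limsup_{t\to\infty}\frac{g_nu_n(t)+w_nt}{d_n(t)}.
\]

\begin{definition}
A profile of strategies is a \emph{Nash equilibrium} if no node can lower its average total cost by changing only its own strategy.
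\end{definition}

Let $p_n$ be the probability that $n$ transmits in a round. Whenever $D$ and $\hat D$ have finite means, we have, almost surely,
\begin{equation}\label{eq:round}
c_n=g_np_n+w_n(\E[D+\hat D]+2).
\end{equation}
Indeed, during round $k+1$, the accumulated cost lies between the cost of the first $k$ rounds and that of the first $k+1$ rounds, while $d_n(t)\in\{k,k+1\}$. The rounds are i.i.d., so (\ref{eq:round}) follows from the strong law of large numbers.

\section{Nash Equilibria for Bilateral File Exchanges}
\label{section:bilateral}

This section proves the theorem of \cite{HLS}. We need one standard fact about a contest in which some of the timers may have arbitrary distributions.

\begin{theorem}\label{theorem:race}
Consider finitely many independent timers in $[0,\infty]$ whose minimum $M$ has finite mean. If one of them, $t$, has distribution $EXP(\rho)$, then it expires first with probability $\rho\,\E[M]$.
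\end{theorem}
\begin{IEEEproof}
For $\rho=0$, both quantities vanish. For $\rho>0$, condition on the minimum $s\in[0,\infty]$ of the other timers. Then
\[
\Pr\{t<s\}=\rho\int_0^s e^{-\rho u}\,du=\rho\,\E[\min\{t,s\}],
\]
since $e^{-\rho u}=\Pr\{t>u\}$. Now average over $s$.
\end{IEEEproof}

Give every node $m$ a rate $\lambda_m\ge0$, and let $\lambda_{-m}$ be the sum of the rates of the other nodes in its group. For now, we assume only that $\lambda_{-m}>0$ for all $m$. Put $\hat T_A:=1/\sum_i\lambda_{a_i}$ and $\hat T_B:=1/\sum_j\lambda_{b_j}$. For $\alpha\in[0,1]$, consider the profile
\begin{equation}\label{eq:profile}
\begin{aligned}
t_{a_i}&\sim EXP(\alpha\lambda_{a_i}),\\
t_{b_j}&\sim EXP((1-\alpha)\lambda_{b_j}),\\
\hat t_m&\sim EXP(\lambda_m)\quad\text{for all }m.
\end{aligned}
\end{equation}

Let one node $n$ use an arbitrary strategy while all others follow (\ref{eq:profile}). Exchanging the groups and replacing $\alpha$ by $1-\alpha$ if necessary, we may assume that $n\in\cA$. In each phase, some node other than $n$ runs an exponential timer with a positive rate. Hence $D$ and $\hat D$ have finite means, and ties for first place have probability zero.

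We divide the idle time between the groups. Group $\cA$ is charged a fraction $\alpha$ of the initiation phase, group $\cB$ is charged the rest, and the response phase is charged to the group that responds. The expected charges are
\begin{align*}
x_A&:=\alpha\,\E[D]+\E[\hat D\,\mathbf 1\{\cA\text{ responds}\}],\\
x_B&:=(1-\alpha)\,\E[D]+\E[\hat D\,\mathbf 1\{\cB\text{ responds}\}],
\end{align*}
and $x_A+x_B=\E[D+\hat D]$.

By Theorem \ref{theorem:race}, a node $a_i\neq n$ is the initiator with probability $\alpha\lambda_{a_i}\E[D]$. By the same theorem, applied conditionally on the initiation timers, it is the responder with probability $\lambda_{a_i}\E[\hat D\,\mathbf 1\{\cA\text{ responds}\}]$. Adding the two, and doing the same in $\cB$, gives
\begin{equation}\label{eq:prob}
p_{a_i}=\lambda_{a_i}x_A\ \ (a_i\ne n),\qquad p_{b_j}=\lambda_{b_j}x_B.
\end{equation}

Exactly one node of each group transmits, so the probabilities in each group add up to one:
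\begin{equation}\label{eq:count}
p_n+\lambda_{-n}x_A=1,\qquad x_B/\hat T_B=1.
\end{equation}
Substituting these values of $x_A$ and $x_B$ into (\ref{eq:round}) yields
\begin{equation}\label{eq:cost}
c_n=p_ng_n+(1-p_n)\frac{w_n}{\lambda_{-n}}+w_n(\hat T_B+2).
\end{equation}

The strategy of $n$ enters (\ref{eq:cost}) only through $p_n$, and $p_n$ cancels when $\lambda_{-n}=w_n/g_n=r_n$. The rates of \cite{HLS} are
\begin{equation}\label{eq:rates}
\lambda_{a_i}=\frac{\sum_k r_{a_k}}{I-1}-r_{a_i},\quad
\lambda_{b_j}=\frac{\sum_k r_{b_k}}{J-1}-r_{b_j}.
\end{equation}
Summing them over all members of a group except $m$ gives exactly $\lambda_{-m}=r_m>0$. With these rates, therefore, no node can change its cost by changing its strategy. We have proved the following.

\begin{theorem}[Hou, Liu, and Sprintson]\label{theorem:NE}
Let $I,J\ge2$, and suppose that the rates (\ref{eq:rates}) are nonnegative. For every $\alpha\in[0,1]$, the profile (\ref{eq:profile}) with these rates is a Nash equilibrium. More precisely, when all other nodes follow the profile, a node has the same average total cost under every strategy, namely
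\begin{equation}\label{eq:value}
\begin{aligned}
c_{a_i}&=g_{a_i}+w_{a_i}(\hat T_B+2),\\
c_{b_j}&=g_{b_j}+w_{b_j}(\hat T_A+2).
\end{aligned}
\end{equation}
\end{theorem}

For $\alpha\in(0,1)$, this is \cite[Theorem~2]{HLS}. The response rates (\ref{eq:rates}) are equations (2) and (4) of that paper, and the initiation rates $\gamma_{a_i}=\alpha\lambda_{a_i}$ and $\gamma_{b_j}=(1-\alpha)\lambda_{b_j}$ are its equations (13) and (14). The two hypotheses are left implicit there. They exclude no case of the original statement, since without them its exponential distributions are not defined.

\section{Price of Anarchy for Bilateral File Exchanges}
\label{section:anarchy}

The performance of the equilibria in Theorem \ref{theorem:NE}, which is obtained by a separate calculation in \cite[Section~IV]{HLS}, now follows directly. If node $n$ also follows (\ref{eq:profile}), then (\ref{eq:prob}) holds for $n$ as well, and (\ref{eq:count}) becomes
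\begin{equation}\label{eq:honest}
x_A=\hat T_A,\qquad x_B=\hat T_B.
\end{equation}
A round thus has mean length $\hat T_A+\hat T_B+2$, and every node downloads at the long-run rate $1/(\hat T_A+\hat T_B+2)$. For the rates (\ref{eq:rates}),
\[
\hat T_A=\frac{I-1}{\sum_i r_{a_i}},\qquad \hat T_B=\frac{J-1}{\sum_j r_{b_j}}.
\]

A price of anarchy is the factor by which an equilibrium is worse than the best cooperative use of the protocol. Every round takes at least two units of time, so the per-node throughput is at most $1/2$ and the cost of node $n$ is at least $2w_n$. Both bounds are attained if two nodes other than $n$ carry out every exchange without delay. The price of anarchy is therefore $1+(\hat T_A+\hat T_B)/2$ for the throughput. By (\ref{eq:value}), it is $1+(1/r_{a_i}+\hat T_B)/2$ for the cost of $a_i$, and symmetrically for $b_j$.

Equation (\ref{eq:honest}) also explains the observation in \cite{HLS} that these quantities do not depend on $\alpha$. Each group needs a fixed expected amount of idle time to produce its one transmitter. The parameter $\alpha$ only decides in which phase this time is spent.

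\section{Nash Equilibria for Arbitrary Cost Ratios}
\label{section:general}

The rates (\ref{eq:rates}) can be negative when a group has three or more nodes. A similar obstruction to exponential equilibria is known for a single war of attrition \cite{Wang}.

\begin{example}\label{example:negative}
If a group has three nodes with cost ratios $1$, $1$, and $3$, then (\ref{eq:rates}) gives $3/2$, $3/2$, and $-1/2$.
\end{example}

As in the one-contest models of \cite{Kambe,Li}, we can let some nodes stay inactive. No new calculation is needed, because (\ref{eq:cost}) and (\ref{eq:honest}) do not rely on the particular rates (\ref{eq:rates}).

\begin{theorem}\label{theorem:general}
Let $I,J\ge2$ and $\alpha\in[0,1]$, and let the rates satisfy $\lambda_m\ge0$ and $\lambda_{-m}>0$ for all $m$. The profile (\ref{eq:profile}) is a Nash equilibrium if and only if every node $n$ has $\lambda_{-n}\ge r_n$, with equality whenever $\lambda_n>0$. For all positive costs, there are such rates with exactly two positive rates in each group.
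\end{theorem}
\begin{IEEEproof}
By (\ref{eq:cost}), the cost of $n$ is an affine function of $p_n$ with slope $g_n-w_n/\lambda_{-n}$. Node $n$ can achieve $p_n=1$ by setting both timers to $0$, and $p_n=0$ by setting both to $\infty$. By (\ref{eq:prob}) and (\ref{eq:honest}), following the profile gives $p_n=\lambda_n/(\lambda_n+\lambda_{-n})$. If $\lambda_n>0$, this lies in $(0,1)$ and is optimal exactly when the slope is zero. If $\lambda_n=0$, it equals $0$ and is optimal exactly when the slope is nonnegative. This proves the first claim.

For the second, choose in each group two nodes $m$ and $m'$ with the two largest cost ratios. Set $\lambda_m=r_{m'}$ and $\lambda_{m'}=r_m$, and set the other rates to zero. Equality holds for $m$ and $m'$, and every other node $n$ of the group has $\lambda_{-n}=r_m+r_{m'}>r_n$.
\end{IEEEproof}

In Example \ref{example:negative}, this construction gives the rates $0$, $3$, and $1$.

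\section{Conclusions}
\label{section:conclusion}

We have given a short proof of the two-file equilibrium theorem of Hou, Liu, and Sprintson, valid whenever its strategies are defined. Once the idle time is divided between the groups, the fact that each group transmits once per round shows that the cost of a deviating node is affine in its probability of transmitting. The rates of \cite{HLS} make the slope zero. The same count gives the prices of anarchy, and it gives an equilibrium for arbitrary positive costs provided that each group has at least two nodes and nodes may stay silent. The distributed update mechanism and the extension to more than two files in \cite{HLS} are separate results, which we have not treated.

\end{document}
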